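# Optimal Singular Asymptotics of Nonadaptive Single-Photon Receivers in Gaussian-PSF Source Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well one incoherent point source can be distinguished from two when the receiver is configured knowing only a window that contains the primary. We assume a Gaussian point-spread function, stationary sources and noiseless detection. The $n$ photons are measured individually, by arbitrary measurements chosen in advance. For priors comparable to $\epsilon^{a-1}s^{b-1}$ in the relative brightness and separation of the companion, we find up to constant factors the smallest prior-averaged type-II error that can be guaranteed over the window at a fixed significance level. For a fixed window it has order $n^{-\lambda}(\log n)^{m-1}$. Here $\lambda/a$ is the value at $b/a$ of the polygon interpolating $\kappa/(\kappa+1)$ at $\kappa=0,1,2,4,6,\ldots$, and $m=2$ at the corners and $1$ elsewhere. Thus Kariya's pair $(\lambda,m)=(1/2,2)$ for a misaligned sorter and a flat prior cannot be improved within this class, whereas for every $b>a$ direct imaging is beaten by a power of $n$. The optimal order is attained by a camera and a Hermite–Gaussian sorter whose axis is deliberately randomized. At fixed separation and window, the best Stein exponent is $\epsilon\exp[-(1+o(1))\sqrt{L\log L}]$ as $L=\log(1/\epsilon)\to\infty$. For the same priors we also find the optimal order of the error when the receiver may be reconfigured once, after a given number of photons.

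## I. Introduction

A faint companion is easiest to detect in an optical mode that receives no light from the primary source. Spatial-mode demultiplexing (SPADE) provides such modes. It attains the quantum limit for one-versus-two-source discrimination, with an error exponent linear in the relative brightness $\epsilon$ of the companion, while the direct-imaging exponent is quadratic [1–3].

The dark modes exist only when the sorter points at the primary. The loss caused by an offset has been analyzed for particular receivers [1,4]. Two-stage schemes that first locate the source have been designed, and their division of photons optimized numerically for estimation tasks [5].

Kariya [6] studied the problem with singular learning theory [7]. When the companion's brightness and separation $s$ are drawn from a prior, the type-II error decays as $n^{-\lambda}(\log n)^{m-1}$. For a smooth positive prior, Ref. [6] finds $(\lambda,m)=(1/2,1)$ for aligned SPADE, and $(1/2,2)$ both for direct imaging and for binary SPADE with a fixed offset. It also computes the aligned and direct-imaging pairs for the priors $\epsilon^{a-1}s^{b-1}$, and proposes the two-stage allocation problem as a next step.

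These results concern given receivers. In this paper we ask which pairs $(\lambda,m)$ are possible at all when the measurement cannot depend on the offset, and we answer this for the whole family of priors.

Two known mechanisms are close to ours. Paúr et al. [8,9] showed that a simple zero of the point-spread function (PSF) improves the information about small separations without requiring alignment. Darekar et al. [10] derived the corresponding $s^3$ law for direct-imaging discrimination of equally bright sources. This is the mechanism behind the $q=1$ term of Eq. (10) below. In coronagraphy, nulls of higher order are an established way to tolerate pointing error and finite stellar size [11,12]. We show that nulls of every order contribute to the optimum, and that no single-photon measurement has anything better to offer. We know of no earlier bound of this kind over all measurements.

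**Contributions and scope.** All results assume a Gaussian PSF, stationary point sources, and no background or crosstalk.

First, we bound the window-averaged Kullback–Leibler (KL) information of every single-photon measurement by an explicit series. A camera combined with a randomly displaced sorter matches this bound, up to a constant factor and a constant rescaling of $s$.

Second, for power-law priors we determine the optimal error of nonadaptive single-photon receivers up to constants, uniformly in $n$ and in the window width. For a fixed window the exponent $\lambda$ has infinitely many linear pieces as a function of $(a,b)$. If the separation is bounded away from zero, the optimal error is not of the form $n^{-\lambda}(\log n)^{m-1}$ at all.

Third, for power-law priors we show that spending $k\le n/2$ photons on acquisition and then measuring nonadaptively is equivalent, up to constants, to having a window of width $k^{-1/2}$. This gives the order of the number of acquisition photons needed to recover the aligned error rate.

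## II. Problem setup and known benchmarks

We measure length in units of $2\sigma$, where $\sigma$ is the PSF width. A source at $x$ produces the one-photon wave function

$$
\psi_x(u)=(2/\pi)^{1/4}e^{-(u-x)^2},\qquad 
\langle\psi_x|\psi_y\rangle=e^{-(x-y)^2/2},\qquad 
\|\partial_x^q\psi_x\|^2=(2q-1)!!. \tag{1}
$$

The receiver obtains $n$ independent photons, in the state

$$
H_0:\ \rho_x=|\psi_x\rangle\langle\psi_x|,\qquad 
H_1:\ \rho_{x,\epsilon,s}=(1-\epsilon)\rho_x+\epsilon\rho_{x+s}. \tag{2}
$$

This is the fixed-primary convention of Ref. [6]. Throughout, $0<\epsilon\le1/2$ and $0<s\le1$; negative $s$ follows by reflection. The primary lies in the window $[-w,w]$, where $0<w\le1$.

Direct imaging of $\rho_x$ returns a normal variable with mean $x$ and variance $1/4$. A Hermite–Gaussian sorter with axis $\theta$ returns the mode $q$ with probability [1,6]

$$
P_\theta(q|x)=e^{-(x-\theta)^2}\frac{(x-\theta)^{2q}}{q!}. \tag{3}
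$$

Thus mode $q$ has a null of order $2q$ at $\theta=x$.

We write $f\asymp g$ when $f/g$ lies between positive constants. Unless stated otherwise, the prior density satisfies

$$
\phi(\epsilon,s)\asymp\epsilon^{a-1}s^{b-1}\quad\text{on }(0,\epsilon_0]\times(0,s_0],\qquad a,b>0, \tag{4}
$$

and vanishes elsewhere. Here $\epsilon_0\le1/2$ and $s_0\le1$. We associate the pair $(\lambda,m)$ with an error sequence satisfying

$$
\bar\beta_n\asymp n^{-\lambda}(\log n)^{m-1}. \tag{5}
$$

For direct imaging and aligned SPADE, Appendix E of Ref. [6] gives

$$
\lambda_{\rm DI}=\tfrac12\min(a,b),\qquad \lambda_{\rm aligned}=\min(a,b/2). \tag{6}
$$

The multiplicity is $2$ when $b=a$ and $b=2a$, respectively, and is $1$ otherwise. In Ref. [6] these numbers are pole data of a zeta function. We estimate the error directly and do not assume that the KL function is analytic.

A stationary sorter with $\theta\ne x$ has no better order of information than direct imaging, even if it resolves all modes. Put $\tau_0=(x-\theta)^2$ and $\tau_1=(x+s-\theta)^2$. By Eq. (B2) below, its KL information is at most $\epsilon^2[e^{(\tau_1-\tau_0)^2/\tau_0}-1]=O(\epsilon^2s^2)$.

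## III. Receivers, testing quantities, and a two-point bound

A *nonadaptive receiver* applies a positive operator-valued measure (POVM) $M_i$ to photon $i$. The POVMs are chosen before any detection, possibly at random. They may depend on $n$, $w$, the prior and the significance level $\alpha\in(0,1)$, but not on $x$. Outcome spaces are standard Borel, and all rules are measurable.

As in Ref. [6], the offset may be used in analyzing the data. The rejection probability $T_x$ is a function of the record and of $x$, and must satisfy $\mathbb E_xT_x\le\alpha$ for every $x$ in the window. Allowing $T_x$ to depend on $x$ only strengthens our lower bounds on the error. With $\beta(x;\epsilon,s)=\mathbb E_{x,\epsilon,s}[1-T_x]$, define

$$
\bar\beta_n^*(w)=\inf_{\text{receivers, tests}}\ \sup_{|x|\le w}\int\beta(x;\epsilon,s)\,\phi(\epsilon,s)\,d\epsilon\,ds . \tag{7}
$$

Our lower bounds on the error hold for the uniform average over $x$, and our upper bounds hold at every $x$. The results are therefore unchanged if the supremum is replaced by that average.

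Let $P^M_x$ and $P^M_{x,\epsilon,s}$ be the outcome laws of a single-photon POVM $M$. The best window-averaged Stein exponent is

$$
K_w^*(\epsilon,s)=\sup_M\frac1{2w}\int_{-w}^wD\big(P_x^M\,\big\|\,P^M_{x,\epsilon,s}\big)\,dx. \tag{8}
$$

By translation, every interval of length $2w$ gives the same value.

A level-$\alpha$ test has $\beta\ge1-\alpha-\mathrm{TV}$, where TV is the total variation distance between the two laws of the record. Conditionally on the choice of POVMs, KL information is additive. Pinsker's and Jensen's inequalities therefore give, for every nonadaptive receiver,

$$
\frac1{2w}\int_{-w}^w\beta(x;\epsilon,s)\,dx\ \ge\ 1-\alpha-\sqrt{nK_w^*(\epsilon,s)/2}. \tag{9}
$$

## IV. Main results

The *dithered receiver* images half of the photons directly. For each of the others it draws an independent axis $\theta$ uniformly from the window, sorts about that axis, and records $(\theta,q)$. When we regard it as a single POVM, a fair coin chooses between the two measurements.

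### A. Fixed alternatives: the largest possible information

For $\epsilon,s>0$ define

$$
\Phi_w(\epsilon,s)=\epsilon^2s^2+\sum_{q\ge1}\frac{\epsilon s^{2q}}{q!}\min\Big\{1,\frac{\epsilon^{1/(2q)}s}{w}\Big\}. \tag{10}
$$

**Theorem 1.** There are absolute constants $c,C>0$ such that, for $0<\epsilon\le1/2$ and $0<s,w\le1$,

$$
c\,\Phi_w(\epsilon,s/3)\le K_w^*(\epsilon,s)\le C\,\Phi_w(\epsilon,4s). \tag{11}
$$

The KL information of the dithered receiver is at least the left side at every $x\in[-w,w]$.

The first term of Eq. (10) comes from the shift of the centroid. For the others, note that the companion outshines the primary in mode $q$ when $|\theta-x|\lesssim\epsilon^{1/(2q)}s$. The $q$th term is the companion's flux in that mode times the probability of such a pointing.

The main content of the theorem is the upper bound, since an arbitrary measurement can have many nulls, clustered nulls or approximate nulls. Appendix A gives an inequality that controls all of these at once, and Appendix B proves the theorem.

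### B. Power-law priors: an infinite polygon of exponents

Call $\kappa=0,1,2,4,6,\ldots$ the *nodes*, and set

$$
N_0=1,\qquad N_1=\sqrt n,\qquad N_\kappa=\min\big\{n,(n/w)^{\kappa/(\kappa+1)}\big\}\quad(\kappa=2,4,6,\ldots). \tag{12}
$$

Let $\ell$ be the piecewise linear function on $[0,\infty)$ that interpolates $\ell(\kappa)=\log N_\kappa$ at the nodes. It is concave and nondecreasing (Appendix D). With $r=b/a$, put

$$
R_n(w)=e^{-a\ell(r)}\big[1+\ell'(r-)-\ell'(r+)\big]. \tag{13}
$$

**Theorem 2.** For a prior satisfying Eq. (4), all $n\ge2$ and all $0<w\le1$,

$$
\bar\beta_n^*(w)\asymp R_n(w),
$$

with constants depending only on $\alpha$ and the prior. The dithered receiver attains this order with a test that does not depend on the prior. If $b\ge2a$, the test need not use $x$ either.

The proof is in Appendices C and D. For fixed $w$ we have $\log N_\kappa=\frac{\kappa}{\kappa+1}\log n+O(1)$ at every node. Since $\kappa/(\kappa+1)$ is strictly concave, we obtain the following.

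**Corollary 1.** For fixed $w$ and a prior satisfying Eq. (4), the optimal error has the form (5) with

$$
\lambda=\begin{cases}
b/2,& b\le a,\\[2pt]
(2a+b)/6,& a\le b\le2a,\\[4pt]
\dfrac{4q(q+1)a+b}{(2q+1)(2q+3)},& 2qa\le b\le(2q+2)a,\quad q=1,2,\ldots
\end{cases} \tag{14}
$$

The multiplicity is $m=2$ if $b/a\in\{1,2,4,6,\ldots\}$, and $m=1$ otherwise.

Direct imaging is therefore optimal in order when $b\le a$. For every $b>a$ the optimal exponent lies strictly between the two values in Eq. (6). Some examples of $(\lambda,m)$ follow.

| $(a,b)$ | Direct imaging | Best nonadaptive receiver | Aligned SPADE |
|---|---|---|---|
| $(1,1)$ | $(1/2,\,2)$ | $(1/2,\,2)$ | $(1/2,\,1)$ |
| $(1,2)$ | $(1/2,\,1)$ | $(2/3,\,2)$ | $(1,\,2)$ |
| $(1/3,1)$ | $(1/6,\,1)$ | $(11/45,\,1)$ | $(1/3,\,1)$ |
| $(1/4,1)$ | $(1/8,\,1)$ | $(1/5,\,2)$ | $(1/4,\,1)$ |

*The flat prior.* For $a=b=1$, Theorem 2 reads

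$$
\bar\beta_n^*(w)\asymp n^{-1/2}\big[1+\log_+(nw^2)\big], \tag{15}
$$

where $\log_+=\max(\log,0)$. The logarithm found in Ref. [6] for the misaligned binary sorter is thus unavoidable for all nonadaptive receivers. In physical units it sets in at $n\asymp\sigma^2/w^2$, the crossover scale suggested heuristically there.

*Planar images.* Theorem 2 also holds in a two-dimensional image plane, for $n\ge4$, the window $[-w,w]^2$, and a prior density comparable to $\epsilon^{a-1}|\mathbf s|^{b-2}$ (Appendix D). A smooth positive planar prior corresponds to $(a,b)=(1,2)$. For a fixed window its optimal error has order $n^{-2/3}\log n$, and attaining this order requires no knowledge of the primary's position within the window.

*The role of the higher modes.* Fix $w$, and suppose that the dithered sorter merges all modes $q\ge Q$ into one outcome. Each of its $Q+1$ outcomes then has null probability at least $c_Q|x-\theta|^{2Q}$. By Eq. (B2), its information is at most a constant times

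$$
\int\min\{\epsilon,\epsilon^2u^{-2Q}\}\,du=O(\epsilon^{1+1/(2Q)}).
$$

The camera adds $O(\epsilon^2)$. The argument for Eq. (9) then gives an error of at least $c\,n^{-2Qa/(2Q+1)}$, which is suboptimal whenever $b>2Qa$. Hence no finite truncation of the sorter is optimal for all priors.

### C. Separations bounded away from zero

When $s$ stays positive, the most informative mode number grows without bound as $\epsilon\to0$.

**Theorem 3.** Fix $w\in(0,1]$. For fixed $s\in(0,1]$, as $L=\log(1/\epsilon)\to\infty$,

$$
K_w^*(\epsilon,s)=\epsilon\exp\!\big[-(1+o(1))\sqrt{L\log L}\,\big]. \tag{16}
$$

Suppose instead of Eq. (4) that the prior is supported on $(0,\epsilon_0]\times[s_1,s_0]$, where $0<s_1<s_0$, with density comparable to $\epsilon^{a-1}$. Then

$$
\bar\beta_n^*(w)=n^{-a}\exp\!\big[(a+o(1))\sqrt{\log n\,\log\log n}\,\big]. \tag{17}
$$

The dithered receiver attains both asymptotics.

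The proof is in Appendix D. Equation (16) shows that the linear dependence on $\epsilon$ found by Huang and Lupo [3] survives pointing uncertainty up to a factor $\epsilon^{o(1)}$, without any feedback. The remaining loss exceeds every power of the logarithm, so no pair $(\lambda,m)$ describes Eq. (17).

### D. Two-stage receivers and the cost of acquisition

Now let $x\in[-1,1]$. A *two-stage receiver* makes an arbitrary joint measurement on the first $k$ photons. It uses the outcome to choose a nonadaptive receiver for the other $n-k$. Let $\bar\beta^*_{n,k}$ be the infimum in Eq. (7) over this class, with $w=1$.

**Theorem 4.** For a prior satisfying Eq. (4), $n\ge4$ and $1\le k\le n/2$,

$$
\bar\beta_{n,k}^*\asymp R_n(k^{-1/2}), \tag{18}
$$

with constants depending only on $\alpha$ and the prior.

For the flat prior this is $n^{-1/2}[1+\log(n/k)]$ up to constants. For general priors, Eq. (13) gives the exact order of the resources needed to match aligned SPADE.

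**Corollary 2.** Assume Eq. (4) with $b\ge a$, and let $p=\max\{1,\lceil b/(2a)\rceil-1\}$. As $n\to\infty$:

1. $\bar\beta_n^*(w_n)$ has the order of the aligned-SPADE error if and only if $w_n=O(n^{-1/(2p)})$.
2. For $1\le k_n\le n/2$, $\bar\beta^*_{n,k_n}$ has that order if and only if $k_n\ge cn^{1/p}$ for some $c>0$.

Acquisition must therefore use a constant fraction of the photons when $a\le b\le4a$. Order $\sqrt n$ photons suffice when $4a<b\le6a$, order $n^{1/3}$ when $6a<b\le8a$, and so on. The proofs are in Appendix E.

## V. Conclusion

In the noiseless Gaussian model, the misaligned rate of Ref. [6] for a flat one-dimensional prior is optimal among nonadaptive single-photon receivers. That prior lies on the edge of the region $b\le a$ in which direct imaging is optimal. Beyond the edge, which includes smooth priors in the image plane, moving the sorter at random gives a polynomial gain. Each excited Hermite–Gaussian mode supplies one corner of the optimal exponent.

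We have not optimized the constants, and the results do not show how large the gain is at laboratory photon numbers. The construction needs accurately recorded sorter positions and exact nulls. Crosstalk, dark counts and finite source size fill in those nulls, and it remains to determine how many corners of the polygon are visible at a given noise level.

## Appendix A: A weighted sublevel inequality

**Lemma 1.** Let $J$ be a compact interval, $q\ge1$, and $f\in C^{q+1}(J)$ real. Put $u=f^{(q)}/q!$ and

$$
S=\frac1{|J|}\int_Ju^2+\int_J|uu'|.
$$

Then for every $t>0$,

$$
\int_Ju^2\min\Big\{1,\frac{t^{2q}u^2}{f^2}\Big\}\,dx\le290\,t\,S, \tag{A1}
$$

where the minimum is read as $1$ when $f=0$.

*Proof.* We begin with the classical sublevel estimate (see, e.g., Ref. [13]). If $|u|\ge\mu>0$ on a closed interval $J'$, then $E=\{x\in J':|f|\le\eta\}$ satisfies

$$
|E|\le2e(\eta/\mu)^{1/q}. \tag{A2}
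$$

To see this, assume $|E|>0$ and choose $x_0<\dots<x_q$ in $E$ with $x_j-x_i\ge(j-i)|E|/q$ for $i<j$. The divided difference $\sum_jf(x_j)/\prod_{i\ne j}(x_j-x_i)$ equals a value of $u$ on $J'$. Hence

$$
\mu\le\eta\Big(\frac q{|E|}\Big)^q\sum_{j=0}^q\frac1{j!(q-j)!}=\frac{\eta}{q!}\Big(\frac{2q}{|E|}\Big)^q\le\eta\Big(\frac{2e}{|E|}\Big)^q,
$$

which is Eq. (A2).

Now let $E_t=\{x\in J:|f|\le t^q|u|\}$, and let $Z(\mu)$ be the number of solutions of $|u|=\mu$ in $J$. The set $\{|u|>\mu\}$ has at most $Z(\mu)+1$ components. Applying Eq. (A2) to the closure of each, with $\eta=2\mu t^q$, gives

$$
\big|E_t\cap\{\mu<|u|\le2\mu\}\big|\le4et\,[Z(\mu)+1].
$$

We have $u^2=\frac83\int_{|u|/2}^{|u|}\mu\,d\mu$. The change-of-variables formula with multiplicity (Banach's indicatrix formula) gives $\int_0^\infty\mu Z(\mu)\,d\mu=\int_J|uu'|$. Therefore

$$
\int_{E_t}u^2\le\frac{32e}3\,t\int_0^{\max|u|}\mu\,[Z(\mu)+1]\,d\mu
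=\frac{32e}3\,t\Big(\int_J|uu'|+\tfrac12\max u^2\Big)\le58\,tS.
$$

The last step uses $\max u^2\le|J|^{-1}\int_Ju^2+2\int_J|uu'|$.

Finally, the sets $E_{2^jt}$, $j\ge0$, cover $\{u\ne0\}$. On $E_{2^jt}\setminus E_{2^{j-1}t}$ the minimum in Eq. (A1) is at most $4^{1-j}$. The integral is thus at most $58\,tS\,(1+\sum_{j\ge1}2^j4^{1-j})=290\,tS$. ∎

## Appendix B: Proof of Theorem 1

### Reduction to real amplitudes

KL information is the increasing limit of its values along any refining sequence of finite partitions that generates the outcome $\sigma$-algebra. By monotone convergence, it suffices to prove the upper bound for a finite POVM $\{M_j\}$.

Fix an orthonormal basis $\{e_k\}$, and list the real and imaginary parts of the functions $M_j^{1/2}e_k$ as $\{v_y\}$. For real $f$ we have $|\langle v,f\rangle|^2=\langle\operatorname{Re}v,f\rangle^2+\langle\operatorname{Im}v,f\rangle^2$. Hence $\sum_y\langle v_y,f\rangle^2=\|f\|^2$ for every real $f\in L^2$.

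Put $A_y(x)=\langle v_y,\psi_x\rangle$. Since $\psi_x$ is real, the law of $j$ is a fixed coarse graining of the law $A_y(x)^2$ on the labels $y$. By data processing, we may work with the finer law.

Let $A_{y,q}=A_y^{(q)}/q!$. Equation (1) and $(2q-1)!!\le2^qq!$ give, for every $x$,

$$
\sum_yA_{y,q}(x)^2\le\frac{2^q}{q!},\qquad\sum_yA_{y,q}'(x)^2\le(2q+1)\frac{2^q}{q!}. \tag{B1}
$$

In particular, each $A_y$ is entire.

### Upper bound

Write the KL information as the sum over outcomes of $\Gamma(g,g')=g\log(g/g')-g+g'$, where $g$ and $g'$ are the null and alternative probabilities. Since $\epsilon\le1/2$, we have $g'\ge g/2$, and then

$$
(\sqrt{g'}-\sqrt g)^2\le\Gamma(g,g')\le\min\big\{(g'-g)^2/g,\ |g'-g|\big\}. \tag{B2}
$$

The left inequality follows from $\log z\le z-1$ at $z=\sqrt{g'/g}$. The right one follows from $z-\log(1+z)\le\min(z^2,|z|)$ for $z\ge-1/2$.

Suppress $y$, and put $A=A(x)$ and $B=A(x+s)-A(x)$. Then $g=A^2$ and $g'-g=\epsilon(2AB+B^2)$. If $|B|\le|A|$, then $|g'-g|\le3\epsilon|AB|$. Otherwise $|g'-g|\le3\epsilon B^2$. In both cases Eq. (B2) yields

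$$
\Gamma\le9\epsilon^2B^2+9\epsilon\,G(B),\qquad G(z)=z^2\min\{1,\epsilon z^2/A^2\}. \tag{B3}
$$

The first term sums to at most $9\epsilon^2s^2$, because $\sum_yB_y^2=\|\psi_{x+s}-\psi_x\|^2\le s^2$.

For the second term, Taylor expansion gives

$$
|B|\le\sum_{q\ge1}s^q|A_q|\le\max_{q\ge1}\,(2s)^q|A_q|.
$$

Since $G$ increases with $|z|$,

$$
G(B)\le\sum_{q\ge1}(2s)^{2q}A_q^2\min\Big\{1,\frac{t_q^{2q}A_q^2}{A^2}\Big\},\qquad t_q=2s\,\epsilon^{1/(2q)}. \tag{B4}
$$

Apply Lemma 1 to $f=A_y$ on $[-w,w]$, and call the resulting quantity $S_y$. By Eq. (B1) and the Cauchy–Schwarz inequality,

$$
\sum_yS_y\le\frac{2^q}{q!}\big(1+2w\sqrt{2q+1}\big)\le\frac{3\cdot4^q}{q!}.
$$

The last inequality holds for all $w\le\sqrt2$. We may also simply bound the minimum in Eq. (B4) by $1$ and use Eq. (B1). Taking the better of the two estimates gives

$$
\frac1{2w}\int_{-w}^w\sum_yA_{y,q}^2\min\Big\{1,\frac{t_q^{2q}A_{y,q}^2}{A_y^2}\Big\}dx\le C\,\frac{4^q}{q!}\min\Big\{1,\frac{t_q}w\Big\}.
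$$

Multiplying by $9\epsilon(2s)^{2q}$ and summing over $q$ proves $K_w^*\le C\,\Phi_w(\epsilon,4s)$.

### Lower bound

Fix $x\in[-w,w]$. The two direct-imaging laws have total variation distance at least $c\epsilon s$. By Pinsker's inequality, the camera contributes at least $c\epsilon^2s^2$.

For $q\ge1$ put $h=\min\{w,\epsilon^{1/(2q)}s/10\}$. The random axis satisfies $|\theta-x|\le h$ with probability at least $h/(2w)$. On that event, Eq. (3) gives

$$
g\le\frac{\epsilon(s/10)^{2q}}{q!},\qquad g'\ge\frac{\epsilon\,e^{-1.21}(0.9s)^{2q}}{q!}\ge\frac{\epsilon(s/3)^{2q}}{q!}.
$$

Thus $g'\ge4g$, and Eq. (B2) gives $\Gamma\ge g'/4$. As $\Gamma\ge0$ everywhere, we may add these contributions over $q$. Together with the camera they give $c\,\Phi_w(\epsilon,s/3)$. ∎

## Appendix C: A test for the dithered receiver

For use in Appendix E, we let the sorter axis be uniform on an arbitrary interval $J\subset[-1,1]$ of length $2w$. Let $n\ge2$ and $n'=\lfloor n/2\rfloor$. Image $n'$ photons, let $\bar X$ be their mean position, and let $\hat x$ be the point of $J$ nearest to $\bar X$. Sort another $n'$ photons, obtaining $(\theta_i,q_i)$. Set

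$$
h_q=\frac{\xi\,wN_{2q}}n,\qquad \xi=\frac{\alpha}{4(e^4+e^{16})}.
$$

Reject $H_0$ if either of the following occurs:

- (i) some sorted photon has $q_i\ge1$ and $|\theta_i-\hat x|\le h_{q_i}$;
- (ii) $|\bar X-x|>(\alpha n')^{-1/2}$.

The estimate $\hat x$ enters only the data analysis, so the receiver is nonadaptive. Only rule (ii) uses $x$.

**Lemma 2.** If $x\in J$, the type-I error is at most $\alpha/2$. For every $x\in[-1,1]$, whether or not it lies in $J$, and for $\epsilon\le1/2$ and $|s|\le1$,

$$
\beta(x;\epsilon,s)\le\exp\Big[-c\,\epsilon\sum_{q\ge1}\frac{N_{2q}(s/2)^{2q}}{q!}\Big], \tag{C1}
$$

$$
\beta(x;\epsilon,s)\le C\exp\big[-c\,\epsilon|s|N_1\big]. \tag{C2}
$$

The constants depend only on $\alpha$, and Eq. (C1) holds for rule (i) alone.

*Proof.* Under $H_0$, Chebyshev's inequality bounds the probability of (ii) by $\alpha/4$.

If $x\in J$, then $\Delta=|\hat x-x|\le\min\{2,|\bar X-x|\}$, so $n'\,\mathbb E\Delta^{2q}\le4^q$. Equation (12) gives $h_q\le\xi w$ and $nh_q^{2q+1}\le\xi w$. By Eq. (3) and a union bound, the null probability of (i) is at most

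$$
n'\sum_{q\ge1}\frac{h_q}w\,\frac{\mathbb E(h_q+\Delta)^{2q}}{q!}\le\xi\sum_{q\ge1}\frac{4^q(1+4^q)}{q!}\le\frac\alpha4 .
$$

Under $H_1$, each source has weight at least $\epsilon$. For every $\theta\in J$, one of them lies at a distance between $|s|/2$ and $3$ from $\theta$. Mode $q$ therefore has conditional probability at least $e^{-9}\epsilon(s/2)^{2q}/q!$. Given $\hat x$, the event $|\theta-\hat x|\le h_q$ has probability at least $h_q/(2w)=\xi N_{2q}/(2n)$. Summing over $q$ and using the independence of the $n'\ge n/3$ sorted photons gives Eq. (C1).

Under $H_1$, an imaged position minus $x$ is a centered normal variable of variance $1/4$ plus $s$ times an independent Bernoulli$(\epsilon)$ variable. It has mean $\epsilon s$ and is sub-Gaussian with variance proxy $1/2$. Hence (ii) fails to occur with probability at most $\exp[-(\sqrt{n'}\,\epsilon|s|-\alpha^{-1/2})_+^2]$. The inequality $z_+^2\ge z-1/4$ gives Eq. (C2). ∎

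## Appendix D: Prior integrals and the proofs of Theorems 2 and 3

### The polygon

We have $\frac23\log n\le\ell(2)\le\ell(4)\le\log n$. The slope of $\ell$ is therefore $\frac12\log n$ on $[0,1]$, between $\frac16\log n$ and $\frac12\log n$ on $[1,2]$, and at most $\frac16\log n$ on $[2,4]$. On $[2,\infty)$, $\ell$ interpolates a concave nondecreasing function. So $\ell$ is concave and nondecreasing everywhere.

Since $\ell(4)\le\frac65\ell(2)$, we also have

$$
\tfrac1{10}\log n\le\ell'(2-)-\ell'(2+)\le\tfrac12\log n. \tag{D1}
$$

Let $V=[\ell'(r+),\ell'(r-)]\subset[0,\infty)$, so that $R_n(w)=e^{-a\ell(r)}(1+|V|)$. The integrals below are an elementary instance of the Newton-polygon method [14].

### Lower bound in Theorem 2

Let $U$ be the set of $(\epsilon,s)$ with $\epsilon>0$, $0<s\le1$ and $\epsilon s^\kappa N_\kappa\le1$ at every node. On $U$ we have $n\epsilon^2s^2\le1$. For each $q\ge1$ we also have

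$$
n\epsilon s^{2q}\le1\qquad\text{or}\qquad\frac nw\,(\epsilon s^{2q})^{1+1/(2q)}\le1,
$$

according to which term attains the minimum in Eq. (12). Hence $n\Phi_w\le1+\sum_{q\ge1}1/q!=e$ on $U$.

Let $\zeta=\min(s_0,1/4)$ and $0<\eta\le\epsilon_0$, and put $U'=\{(\eta\epsilon,\zeta s):(\epsilon,s)\in U\}$. The function $\Phi_w$ increases with $s$, and $\Phi_w(\eta\epsilon,s)\le\eta\,\Phi_w(\epsilon,s)$. Theorem 1 therefore gives

$$
nK_w^*\le C\eta\quad\text{on }U'. \tag{D2}
$$

Fix $\eta$ small enough that Eq. (9) bounds the $x$-averaged error below by $(1-\alpha)/2$ on $U'$. Integrating over $\epsilon$ and substituting $s=e^{-v}$, we find

$$
\bar\beta_n^*(w)\ge c\int_U\epsilon^{a-1}s^{b-1}\,d\epsilon\,ds=\frac ca\int_0^\infty e^{-aF(v)}dv,\qquad F(v)=\sup_\kappa\,[\ell(\kappa)+(r-\kappa)v].
$$

Concavity gives $F\le\ell(r)$ on $V$. Moreover, $F(v+t)\le F(v)+rt$ for $t\ge0$. Integrating over $V$ and the unit interval to its right gives

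$$
\int_U\epsilon^{a-1}s^{b-1}\,d\epsilon\,ds\ge a^{-1}e^{-a\ell(r)}\big(|V|+e^{-b}\big)\ge c\,R_n(w). \tag{D3}
$$

### Upper bound in Theorem 2

Use Lemma 2 with $J=[-w,w]$. At every node it gives $\beta\le C\exp(-c_\kappa\epsilon s^\kappa N_\kappa)$; the case $\kappa=0$ is trivial. Therefore

$$
\int_0^{\epsilon_0}\beta\,\epsilon^{a-1}d\epsilon\le C_\kappa(s^\kappa N_\kappa)^{-a}.
$$

After the substitution $s=e^{-v}$, the remaining integrand is at most $C_\kappa e^{-a[\ell(\kappa)+(r-\kappa)v]}$, and we may choose the node separately for each $v$.

Let $\kappa_-<r<\kappa_+$ be the nearest nodes on either side of $r$. Then

$$
\begin{aligned}
\ell(\kappa_-)+(r-\kappa_-)v&=\ell(r)+(r-\kappa_-)\,[v-\ell'(r-)],\\
\ell(\kappa_+)+(r-\kappa_+)v&=\ell(r)+(\kappa_+-r)\,[\ell'(r+)-v].
\end{aligned}
$$

Use $\kappa_-$ to the right of $V$ and $\kappa_+$ to its left. Each part contributes $O(e^{-a\ell(r)})$. If $|V|>0$, then $r$ is itself a node, and using it on $V$ contributes $O(|V|e^{-a\ell(r)})$. The total is $O(R_n(w))$.

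If $r>2$, the node $1$ was not used, so rule (ii) can be omitted. If $r=2$, use the node $2$ on $[\ell'(2+),\ell(2)/2]$ and the node $0$ beyond it. This gives $O(e^{-a\ell(2)}\log n)$ without rule (ii), which is $O(R_n(w))$ by Eq. (D1). ∎

### The planar case

Here $\psi_{\mathbf x}=\psi_{x_1}\otimes\psi_{x_2}$, and the prior is supported on $0<\epsilon\le\epsilon_0$, $|\mathbf s|\le s_0$.

For the lower bound on the error, enclose $[-w,w]^2$ in a square of half-side $\sqrt2\,w$ with one side parallel to $\mathbf s$. Along each line parallel to $\mathbf s$, the wave functions are real and their derivatives have the norms in Eq. (1). The upper-bound argument of Appendix B applies on each such line. The window-averaged information is therefore at most $C\,\Phi_w(\epsilon,4|\mathbf s|)$, and the preceding lower bound goes through in polar coordinates.

For the upper bound, divide the photons into two halves and apply Lemma 2 to one coordinate in each half. The reduced state of coordinate $j$ is Eq. (2) with separation $s_j$. Rejecting when either test rejects has level $\alpha$. Since $\max_j|s_j|\ge|\mathbf s|/\sqrt2$, the same integration applies.

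### Proof of Theorem 3

For fixed $z>0$ and $j\in\{0,1\}$, we claim that as $L\to\infty$,

$$
\sum_{q\ge1}\frac{z^q}{q!}\,e^{-L/(2q+j)}=\exp\big[-(1+o(1))\sqrt{L\log L}\,\big]. \tag{D4}
$$

The term $q=\lceil\sqrt{L/\log L}\,\rceil$ gives the lower bound, by Stirling's formula. For the upper bound, the terms with $q\le\sqrt L/\log L$ sum to at most $\exp(z-\frac13\sqrt L\log L)$, which is negligible. Uniformly over larger $q$,

$$
\log\frac{q!}{(2z)^q}+\frac L{2q+j}\ge(1-o(1))\Big(\frac{q\log L}2+\frac L{2q}\Big)\ge(1-o(1))\sqrt{L\log L}.
$$

The spare factors $2^{-q}$ are summable, so Eq. (D4) follows.

For fixed $s$ and $w$, the minimum in Eq. (10) is comparable to $e^{-L/(2q)}$, uniformly in $q$. Theorem 1 and Eq. (D4) give Eq. (16).

For Eq. (17), write $H_n=\sqrt{\log n\,\log\log n}$. We have $N_{2q}\ge n^{1-1/(2q+1)}$. Equations (C1) and (D4) thus give $\beta\le\exp[-\epsilon\,n\,e^{-(1+o(1))H_n}]$, uniformly in $x$ and $s\in[s_1,s_0]$. Integration against $\epsilon^{a-1}$ gives the upper bound.

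Conversely, fix $0<\delta<1$ and let $\epsilon_n=n^{-1}e^{(1-\delta)H_n}$. Equation (D4) shows that $n\Phi_w(\epsilon_n,4)\to0$. Hence $nK_w^*\to0$ uniformly over $\epsilon\le\epsilon_n$ and $s\le1$. Equation (9) gives $\bar\beta_n^*(w)\ge c\,\epsilon_n^a$ for large $n$, and $\delta$ is arbitrary. ∎

## Appendix E: Two-stage receivers

Changing $n$ or $w$ by a bounded factor changes every $\log N_\kappa$ by $O(1)$. It therefore changes $R_n(w)$ by a bounded factor.

### Upper bound in Theorem 4

Image the first $k$ photons and let $\bar X_0$ be their mean. Put $w=\min\{1,(\alpha k)^{-1/2}\}$. Let $J$ be the interval of length $2w$ inside $[-1,1]$ whose center is nearest to $\bar X_0$.

If $w=1$, then $x\in J$ always. Otherwise $x\notin J$ implies $|\bar X_0-x|>w$, which has null probability at most $\alpha/4$. Apply the test of Appendix C to the remaining $n-k$ photons. The overall type-I error is at most $3\alpha/4$.

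Equations (C1) and (C2), with $n-k$ in place of $n$, hold whichever $J$ is selected. The integration in Appendix D therefore gives an error $O(R_{n-k}(w))=O(R_n(k^{-1/2}))$.

### Lower bound in Theorem 4

Put $w=1/\lceil\sqrt k\,\rceil$, and divide $[-1,1]$ into $1/w$ intervals $J_j$ of length $2w$, with centers $x_j$. Let $p(z|x)$ be the null density of the first-stage outcome with respect to a dominating measure $\nu$.

A measurement contracts the trace norm. The map $x\mapsto p(\cdot|x)$ is thus continuously differentiable in $L^1(\nu)$, with derivative of norm at most $\|\partial_x\rho_x^{\otimes k}\|_1=2\sqrt k$. For each $x\in J_j$ and almost every $z$,

$$
p(z|x)\le g_j(z):=p(z|x_j)+\int_{J_j}|\partial_tp(z|t)|\,dt,\qquad\int g_j\,d\nu\le1+4w\sqrt k\le5.
$$

Let $D_z(x)$ be the KL information in the second-stage record, given $z$. For each $z$ the second stage is nonadaptive, so $\int_{J_j}D_z(x)\,dx\le2w\,nK_w^*$. Summing over $j$ gives

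$$
\frac12\int_{-1}^1\!\int p(z|x)D_z(x)\,d\nu(z)\,dx\le5nK_w^*. \tag{E1}
$$

The two first-stage laws have total variation distance at most

$$
\big(1-\langle\psi_x|\rho_{x,\epsilon,s}|\psi_x\rangle^k\big)^{1/2}\le\sqrt{k\epsilon s^2},
$$

by the fidelity bound on trace distance. Compare both full laws with the hybrid law that has the null first stage and the alternative second stage. The triangle inequality, Pinsker's inequality and Eq. (E1) bound their $x$-averaged distance by

$$
\sqrt{k\epsilon s^2}+\sqrt{5nK_w^*/2}.
$$

Since $n\ge k$ and $n/w\ge k^{3/2}$, we have $N_2\ge k$. On the set $U'$ of Appendix D it follows that $k\epsilon s^2\le\eta$, while $nK_w^*\le C\eta$ by Eq. (D2). For small fixed $\eta$, the $x$-averaged type-II error on $U'$ is at least $(1-\alpha)/2$. Equation (D3) completes the proof. ∎

### Proof of Corollary 2

For even $\kappa\ge2$ define the deficit

$$
\delta_\kappa=\log\frac n{N_\kappa}=\frac{\log_+(nw^\kappa)}{\kappa+1}.
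$$

It is nonincreasing in $\kappa$. All deficits vanish at $w=n^{-1/2}$. There $\ell(r)=\min(r/2,1)\log n$, so $R_n(n^{-1/2})$ is the aligned rate of Sec. II, including its multiplicity.

The condition $w=O(n^{-1/(2p)})$ is equivalent to $\delta_{2p}=O(1)$. If it holds, then $\ell$ differs from the aligned polygon by $O(1)$ at every node that enters Eq. (13). Hence $R_n(w)\asymp R_n(n^{-1/2})$.

For the converse, consider the ratio $R_n(w)/R_n(n^{-1/2})$.

- If $r$ is not a node, the ratio is at least $e^{c\delta_{2p}}$ for some $c>0$ depending on $a$ and $b$.
- If $r=1$, it equals $1+\delta_2$.
- If $r=2$, it is comparable to $e^{a\delta_2}$, by Eq. (D1).
- If $r=2p+2$, it equals $e^{a\delta_r}\big[1+\frac12(\delta_{r-2}-2\delta_r+\delta_{r+2})\big]$, and both factors are at least $1$.

In each case a bounded ratio forces $\delta_{2p}=O(1)$. Theorem 2 now gives the first assertion. Theorem 4, with $w=k^{-1/2}$, gives the second. ∎
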